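# Pilot Experiments in Countable-armed Bandits: The Threshold for Bounded Regret is $2K-3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandit problem whose arms are drawn from an infinite population containing $K$ arm-types. Before play, the decision maker sees the records of a pilot experiment in which $N$ other arms from this population were each played $r$ times. We ask when such records remove the $\log n$ growth of regret over a horizon $n$. Identifying the population requires $r\geqslant 2K-1$, but we show that the threshold for bounded regret is $r=2K-3$. Below this depth, regret is logarithmic on every Bernoulli instance, even with an infinite pilot, and no other choice of $2K-4$ population averages can guarantee bounded regret. From this depth onward, the critical pilot size is $N=\log n/I_r$ for an explicit information number $I_r$. Finally, at the two depths that give bounded regret without identification, we determine for $K\geqslant3$ the optimal dependence on the fraction $\alpha_1$ of optimal arms. It is $\alpha_1^{-2}\log(1/\alpha_1)$, whereas $\alpha_1^{-1}$ is attainable from depth $2K-1$.

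## 1 Introduction

**Background and motivation.** In the countable-armed bandit (CAB) of Kalvit and Zeevi (2020, 2023), a decision maker (DM) draws arms from a reservoir with $K$ possible mean rewards. She knows $K$, but not the means, their frequencies, or the type of any arm. The policies of Kalvit and Zeevi collect $K$ arms and verify that their means are distinct, after which the best of them must be optimal. This verification costs $\mathcal O(\log n)$ regret.

Kalvit and Zeevi (2023, footnote 1) justify knowledge of $K$ by pointing to the pilot experiments that platforms run. Their model retains nothing else from the pilot. This paper asks what the remaining records are worth.

**Modeling the pilot.** Consider a labor platform that holds a few ratings for each of many past workers. Those workers have left, and no record is long enough to reveal its owner's type. The records nonetheless describe the population: with $r$ binary ratings per worker, they estimate the first $r$ moments of the distribution of mean rewards.

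When $K=2$, one moment is enough. The population average lies strictly between the two means, so an arm that beats it is optimal. For general $K$, classical results on mixtures recover the whole population from $2K-1$ moments. The two-type case shows that recognizing an optimal arm can be easier than recovering the population. We determine by how much.

**Contributions.** Let $\alpha_1$ be the fraction of optimal arms and $\Delta$ the gap between the two largest means.

**(i) Critical depth.** Given $2K-3$ moments, a single policy has bounded regret on every instance (Theorem 4). Given $2K-4$, every consistent policy has logarithmic regret on every instance (Theorem 1). The number $2K-3$ is also minimal among all collections of population averages (Theorem 2).

**(ii) Critical size.** A pilot with $(1+\epsilon)\log n/I_r$ arms yields bounded regret (Theorem 5), and one with $(1-\epsilon)\log n/I_r$ arms does not (Theorem 1). The policy need not know $I_r$.

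**(iii) The cost of not identifying the population.** For $K\geqslant3$ and $r\in\{2K-3,2K-2\}$, our upper and lower bounds match up to an absolute constant as $\alpha_1\to0$, for each sufficiently small $\Delta$ (Theorems 3 and 4).

For an infinite pilot and $K\geqslant3$, the results are as follows.

| Plays per pilot arm | Achievable regret |
|---|---|
| $r\leqslant 2K-4$ | $\Theta(\log n)$ on every instance |
| $r\in\{2K-3,\,2K-2\}$ | bounded in $n$, of worst-case order $\log(1/\alpha_1)/(\alpha_1^2\Delta)$ as $\alpha_1\to0$ |
| $r\geqslant 2K-1$ | at most $4/(\alpha_1\Delta)$ |

**Extant literature.** Kalvit and Zeevi (2020, 2023) obtain logarithmic regret from knowledge of $K$, and de Heide et al. (2021) obtain it from knowledge of $\alpha_1$. With finitely many arms, Lai and Robbins (1984) show that regret is bounded if the DM is given a value separating the optimal mean from the others. Bubeck et al. (2013) give related finite-time bounds, and Feng et al. (2024) study the corresponding satisficing objective. We use this principle, but the separating value must here be extracted from the pilot. Shivaswamy and Joachims (2012) obtain bounded regret from logarithmically many historical samples of each available arm. Our pilot contains no sample of any available arm.

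The identifiability threshold $2K-1$ goes back to Teicher (1963); see Rabani et al. (2014) and Vandermeulen and Scott (2019) for extensions. Together with the principle above, it readily gives bounded regret at depth $2K-1$. We know of no earlier guarantee at a smaller depth, and of no lower bound on the depth. Kwon et al. (2022) learn episodic latent bandits from fewer moments than identification requires, but there the short episodes make a policy's value depend on those moments alone. In the CAB, an arm may be played indefinitely.

Our main tool is Gaussian quadrature (Szegő, 1975, Chapter III), which is also standard in mixture estimation (e.g., Wu and Yang, 2020).

**Outline of the paper.** §2 sets up the model, §3 states the lower bounds, and §4 gives the policies and their guarantees. The proofs are in the appendices.

## 2 Problem formulation

Fix $K\geqslant2$. An *instance* is a probability measure $\nu=\sum_{i=1}^K\alpha_i\delta_{\mu_i}$ with all $\alpha_i>0$ and $1>\mu_1>\dots>\mu_K>0$. The set of instances is $\mathcal M_K$. Write $\Delta_i=\mu_1-\mu_i$, $\Delta=\Delta_2$, and $m_k=\int x^k\,d\nu$. Every atom other than the largest is called *inferior*.

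In each of $n$ periods, the DM plays either an arm she has already queried or a new one. The mean of a new arm is an unobserved independent draw from $\nu$. Given the means, rewards are independent Bernoulli variables. A policy $\pi$ may be randomized and may depend on $n$ and $K$. Its expected regret is
$$R_n^\pi(\nu)=\sum_{i=2}^K\Delta_i\,\mathbb E N_i(n),$$
where $N_i(n)$ counts the plays of type-$i$ arms.

A *pilot of depth $r$ and size $N$* consists of $N$ independent arms from $\nu$, each played $r$ times. These arms are unavailable afterwards, and their plays are not charged to the DM. She observes their success counts, which are i.i.d. with law
$$p_\nu(s)=\int\binom rs x^s(1-x)^{r-s}\,d\nu(x),\qquad s=0,\dots,r.$$
The integrands form a basis of the polynomials of degree at most $r$. Hence $p_\nu$ and $(m_0,\dots,m_r)$ are related by an invertible linear map. We write $N=\infty$ when the DM is told these moments exactly. The depth $r$ is fixed, while $N=N_n$ may vary with $n$.

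Our upper bounds extend to independent $[0,1]$-valued rewards with the same means: replace each reward $X$, in the pilot and in play, by a Bernoulli$(X)$ draw.

## 3 Lower bounds in the presence of a pilot

### 3.1 Achievable performance w.r.t. $r$ and $N$: Confusing reservoirs

**Definition 1 (Consistent policies).** A policy is *consistent* if $R_n^\pi(\nu)=o(n^\gamma)$ for all $\gamma>0$ and all $\nu\in\mathcal M_K$.

**Definition 2 (Information in a pilot).** Let $\mathrm{Alt}(\nu)$ be the set of $\nu'\in\mathcal M_K$ in which $\mu_1$ is an inferior atom. Define
$$I_r(\nu)=\inf_{\nu'\in\mathrm{Alt}(\nu)}\mathrm{KL}(p_\nu\,\|\,p_{\nu'}).$$

Playing an arm of mean $\mu_1$ forever is optimal under $\nu$. Under a member of $\mathrm{Alt}(\nu)$, it produces the same rewards and linear regret.

**Proposition 1 (Every instance has a confusing twin).** For every $\nu\in\mathcal M_K$, some $\nu'\in\mathrm{Alt}(\nu)$ has the same moments as $\nu$ up to order $2K-4$.

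**Theorem 1 (Shallow or small pilots leave logarithmic regret).** Let $\pi$ be consistent and let $\nu\in\mathcal M_K$. Then $\liminf_{n}R_n^\pi(\nu)/\log n>0$ in each of the following cases:

1. $r\leqslant2K-4$, and $N_n\leqslant\infty$ is arbitrary.
2. $N_n<\infty$ and $\limsup_n N_nI_r(\nu)/\log n<1$.

**Discussion.** The conclusion holds at every instance, however well separated its means are and however common its optimal arms. The order $\log n$ is attainable by ignoring the pilot. The proofs are in Appendices B and C.

### 3.2 Achievable performance w.r.t. the statistics reported: Arbitrary population averages

One might hope to do better with averages of functions other than monomials. This is impossible.

**Theorem 2 (No $2K-4$ averages suffice).** Let $f_1,\dots,f_{2K-4}:(0,1)\to\mathbb R$ be arbitrary functions. Suppose that, in place of a pilot, the DM is told $\int f_k\,d\nu$ for each $k$. Then there is a $\nu\in\mathcal M_K$ on which every consistent policy satisfies $\liminf_n R_n^\pi(\nu)/\log n>0$.

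**Discussion.** Suppose that a fixed, possibly randomized rule assigns each arm one of $G$ grades on the basis of its true mean, and the DM learns the population's grade histogram. The histogram consists of $G-1$ averages, so bounded regret on all instances requires $G\geqslant2K-2$. The success count in $2K-3$ plays has exactly this many grades, and it suffices by Theorem 4. The proof, in Appendix D, uses the van Kampen–Flores theorem.

### 3.3 Achievable performance w.r.t. $\alpha_1$: The cost of a rare type

For $N=\infty$, define the worst-case lifetime regret
$$W^\pi(a,d)=\sup_n\ \sup\{R_n^\pi(\nu):\nu\in\mathcal M_K,\ \alpha_1\geqslant a,\ \Delta\geqslant d\}.$$
As in the original CAB, the policy is not given $a$ or $d$.

**Theorem 3 (Lower bound below the identification depth).** Let $K\geqslant3$, $r\leqslant2K-2$ and $N=\infty$. There is a $d_K>0$ such that, for every policy $\pi$ and every $d\in(0,d_K]$,
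$$\liminf_{a\to0}\ \frac{a^2d}{\log(1/a)}\,W^\pi(a,d)\geqslant\frac1{4000}.$$

**Discussion.** The first $2K-2$ moments cannot tell whether a type of frequency about $a$ lies above or below the best common type. Moving it from one side to the other can be offset by shifting the common means by $\mathcal O(ad)$. Searching for the rare type is costly if it turns out to be inferior. A policy that avoids this cost must first detect the shift, which takes order $\log(1/a)/(ad)^2$ plays. The proof is in Appendix E.

## 4 Policies with bounded regret

### 4.1 Known moments: Testing against a quadrature node

Let $P$ be the monic polynomial of degree $K-1$ that satisfies
$$\int x^jP(x)\,d\nu(x)=0,\qquad j=0,\dots,K-2.\tag{1}$$
This is a linear system involving only $m_0,\dots,m_{2K-3}$. Let $\theta=\theta(\nu)$ be the largest zero of $P$.

For $K=2$, we have $\theta=m_1$. For $K=3$, if $\nu$ has standard deviation $s$ and skewness $\kappa$, then
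$$\theta=m_1+s\left(\kappa/2+\sqrt{1+\kappa^2/4}\right).$$

The *deficit* of an arm with rewards $X_1,X_2,\dots$ is $D_m=\sum_{j=1}^m(\theta-X_j)$.

> **Algorithm 1: NODE$(\theta)$.** Repeat the following round.
>
> 1. *Lenient trial.* Query a new arm. Play it until the first $m$ with $D_m>3\sqrt{m\log(m+1)}$. Call this time $\tau$, and discard the arm.
> 2. *Strict trials.* Do the following $\lceil\sqrt\tau\,\rceil$ times: query a new arm, play it until the first $m$ with $D_m>0$, and discard it.

**Discussion of Algorithm 1.** A trial may last forever, which is how the policy settles on an arm. Strict trials are a form of the rate strategies of Berry et al. (1997). They reject cheaply, but rarely retain an optimal arm when $\theta$ is close to $\mu_1$. Lenient trials are tests of power one (Robbins, 1970). They retain an optimal arm with constant probability, but reject slowly when $\theta$ is close to $\mu_2$. The DM does not know which case holds, and the count $\lceil\sqrt\tau\,\rceil$ balances the two costs.

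**Proposition 2 (The largest node separates the optimal type).** For every $\nu\in\mathcal M_K$,
$$\mu_2+\frac{\alpha_1}{\alpha_1+\alpha_2}\,\Delta\ \leqslant\ \theta(\nu)\ <\ \mu_1.$$
Moreover, $I_r(\nu)>0$ if and only if $r\geqslant2K-3$.

The inclusion $\theta\in(\mu_2,\mu_1)$ is the classical interlacing property of orthogonal polynomials. The quantitative margin is what controls regret.

**Theorem 4 (Upper bound on the regret of NODE).** There is an absolute constant $C$ such that, for all $K\geqslant 2$, $\nu\in\mathcal M_K$ and $n$, the policy $\pi=\mathrm{NODE}(\theta(\nu))$ satisfies
$$R_n^\pi(\nu)\leqslant\frac{C}{\alpha_1^2\Delta}\log\frac{2}{\alpha_1\Delta}.$$
If $2K-1$ moments are known, a policy using only strict trials has regret at most $4/(\alpha_1\Delta)$.

**Remarks.** **(i)** The bound does not depend on $K$, on the gaps between inferior types, or on their individual frequencies. It matches Theorem 3 as $\alpha_1\to0$.

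**(ii)** The policy succeeds without knowing the optimal mean. By Lemmas 1 and 2 below, the given $2K-3$ moments are compatible with every optimal mean in $(\theta,1)$.

**(iii)** An upper bound on the number of types is enough. Suppose that there are $K'$ types with $2\leqslant K'\leqslant K$. Use the monic orthogonal polynomial whose degree is the rank of $(m_{i+j})_{0\leqslant i,j\leqslant K-2}$. If $K'<K$, this polynomial is $\prod_i(x-\mu_i)$, so $\theta=\mu_1$. The proof in Appendix F covers that case.

### 4.2 Finite pilots: Avoiding means that could be inferior

Let $\hat p$ be the empirical law of the $N\geqslant1$ success counts. As a fallback we use ALG1$(n)$ of Kalvit and Zeevi (2023, §4.1). It needs no pilot, and for each $\nu\in\mathcal M_K$ its regret is at most $C(\nu)\log n$ for all $n\geqslant K$.

> **Algorithm 2: AVOID$(n)$.**
>
> 1. Set $\epsilon_n=[\log n+(r+1)\log(N+1)]/N$ and $\mathcal C=\{\nu'\in\mathcal M_K:\mathrm{KL}(\hat p\,\|\,p_{\nu'})\leqslant\epsilon_n\}$.
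> 2. Let $U$ be the set of all inferior atoms of members of $\mathcal C$.
> 3. For $j=1,\dots,\lceil\sqrt{\log n}\,\rceil$: query a new arm, and play it until the first $m\geqslant j$ at which its sample mean satisfies $\mathrm{dist}(\bar X_m,U)\leqslant m^{-1/3}$. Then discard it.
> 4. Run ALG1$(n)$ until the horizon is exhausted.

**Discussion of Algorithm 2.** The set $U$ contains the means that the pilot cannot certify as optimal. When the pilot is large enough, $\mu_1$ stays a fixed distance from $U$, and step 3 soon retains an optimal arm. The cap on the number of trials protects the DM when the pilot is uninformative.

**Theorem 5 (Upper bound on the regret of AVOID).** For any $r$, any finite pilot sizes $N_n\geqslant1$, and any $\nu\in\mathcal M_K$, the policy $\pi=\mathrm{AVOID}$ has $R_n^\pi(\nu)=\mathcal O(\log n)$. Furthermore,
$$\liminf_n\frac{N_nI_r(\nu)}{\log n}>1\quad\Longrightarrow\quad\sup_nR_n^\pi(\nu)<\infty.$$

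**Remark.** Theorems 1 and 5 determine the critical pilot size with its leading constant. For example, when $K=2$ and $r=1$, it is $\log n/\mathrm{kl}(m_1,\mu_1)$, where $\mathrm{kl}$ is the Bernoulli divergence. This is the Lai–Robbins sample size for an arm whose mean equals the population average. The proof is in Appendix G.

## 5 Concluding remarks and open problems

A pilot can remove the logarithmic regret of the CAB before it identifies the population or its optimal mean. At the critical depth $2K-3$, it cannot even distinguish the reservoir from one with $K-1$ types (Lemma 1).

We have not determined the coefficient of $\log n$ for subcritical pilots, the behavior at exactly the critical size, or whether the $\log(1/\Delta)$ term in Theorem 4 is needed. We make no claim that AVOID is computationally efficient. Finally, our lower bounds concern Bernoulli rewards, and other reward families may have smaller critical depths.

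## Supplementary material: General organization

1. Appendix A contains two facts about moments.
2. Appendix B proves Propositions 1 and 2.
3. Appendices C–G prove Theorems 1–5, in order.

The superscript $\pi$ is omitted throughout.

## Appendix A. Auxiliary results on moments

Both lemmas are standard in the theory of quadrature. We include their proofs for completeness.

**Lemma 1 (Gaussian quadrature).** Let $k\geqslant1$, and let $\sigma$ be a positive measure with exactly $k+1$ atoms $x_1>\dots>x_{k+1}$.

1. There is a unique monic polynomial $P$ of degree $k$ that is orthogonal under $\sigma$ to all polynomials of smaller degree. It depends continuously on the moments of orders $0,\dots,2k-1$.
2. $P$ has exactly one zero in each interval $(x_{i+1},x_i)$.
3. Some measure supported on these zeros, with positive mass at each, has the same moments as $\sigma$ up to order $2k-1$.

*Proof.* The matrix $(\int x^{i+j}d\sigma)_{0\leqslant i,j<k}$ is positive definite, because no nonzero polynomial of degree below $k$ vanishes on the support of $\sigma$. This gives part 1.

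For part 2, put $q_i=\prod_{j\notin\{i,i+1\}}(x-x_j)$. It has degree $k-1$, and it has the same nonzero sign at $x_i$ and $x_{i+1}$. Since $\int Pq_i\,d\sigma=0$, the values $P(x_i)$ and $P(x_{i+1})$ either both vanish or have opposite signs. If one value vanished, all $k+1$ would, which is impossible. Hence the signs alternate.

For part 3, let $y_j$ be the zeros and $\ell_j$ their Lagrange basis. Division by $P$ shows that $\int f\,d\sigma=\sum_jf(y_j)\int\ell_j\,d\sigma$ whenever $\deg f\leqslant2k-1$. Taking $f=\ell_j^2$ shows that $\int\ell_j\,d\sigma>0$. $\square$

**Lemma 2 (Planting an atom).** Let $\rho=\sum_{j=1}^k\rho_j\delta_{y_j}$ have positive masses and distinct atoms, with Lagrange basis $\ell_j$. Put $P=\prod_j(x-y_j)$, and let $z$ lie outside the support of $\rho$.

For all real $\epsilon$ near $0$, there is a positive measure $\rho^{z,\epsilon}$ with $k$ atoms such that $\rho^{z,\epsilon}+\epsilon\delta_z$ has the same moments as $\rho$ of orders $0,\dots,2k-1$. Its masses and its atoms $y_j(\epsilon)$ are smooth in $\epsilon$, with $\rho^{z,0}=\rho$ and
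$$y_j'(0)=-(z-y_j)\ell_j(z)^2/\rho_j.\tag{2}$$
The function $\varphi_z(\epsilon)=\int P^2\,d(\rho^{z,\epsilon}+\epsilon\delta_z)$ satisfies $\varphi_z(0)=0$ and $\varphi_z'(0)=P(z)^2$.

*Proof.* Move the masses in direction $u$ and the atoms in direction $v$. The derivative of $\int f\,d\rho$ is $\sum_j[u_jf(y_j)+\rho_jv_jf'(y_j)]$. If this vanishes for all $f$ of degree at most $2k-1$, Hermite interpolation gives $u=v=0$. The map from the $2k$ parameters to the $2k$ moments therefore has an invertible Jacobian, and the inverse function theorem yields $\rho^{z,\epsilon}$.

Differentiating the moment identity for $f=(x-y_j)\ell_j^2$ gives (2). The last claim holds because $P^2$ has a double zero at each $y_j$. $\square$

## Appendix B. Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

For $K=2$, any member of $\mathrm{Alt}(\nu)$ will do. Let $K\geqslant3$.

The measure $d\sigma=(\mu_1-x)\,d\nu$ has the $K-1$ atoms $\mu_2,\dots,\mu_K$. Lemma 1 gives a positive measure $\rho$ with $K-2$ atoms in $(\mu_K,\mu_2)$ that matches $\sigma$ up to order $2K-5$. Fix $z\in(\mu_1,1)$. For small $\epsilon\geqslant0$, the signed measure $\sigma_\epsilon=\rho^{z,-\epsilon}-\epsilon\delta_z$ also matches $\sigma$ up to that order. Define
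$$\nu_\epsilon=\frac{\sigma_\epsilon}{\mu_1-x}+a_\epsilon\delta_{\mu_1},$$
where $a_\epsilon$ makes the total mass equal to one.

Any polynomial $f$ of degree at most $2K-4$ can be written as $f(\mu_1)+(\mu_1-x)q$ with $\deg q\leqslant2K-5$. Therefore
$$\int f\,d\nu_\epsilon=f(\mu_1)+\int q\,d\sigma_\epsilon=f(\mu_1)+\int q\,d\sigma=\int f\,d\nu.$$

It remains to check positivity. Let $Q$ be the monic polynomial of degree $K-2$ vanishing on the support of $\rho$. Taking $f=Q^2$ and $\epsilon=0$ gives $a_0Q(\mu_1)^2=\int Q^2d\nu>0$. Hence $a_\epsilon>0$ for small $\epsilon>0$. The mass at $z$ is $\epsilon/(z-\mu_1)>0$, and the other $K-2$ masses are positive. Thus $\nu_\epsilon\in\mathrm{Alt}(\nu)$. $\square$

### B.2 Proof of Proposition 2

By Lemma 1, $\theta\in(\mu_2,\mu_1)$ and $P=(x-\theta)P_0$, where all zeros of $P_0$ lie below $\mu_2$. Let $q=\prod_{j\geqslant3}(x-\mu_j)$ and $F=P_0q$. Then $F$ is positive and nondecreasing on $[\mu_2,\infty)$. By (1), $\int Pq\,d\nu=0$, that is,
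$$\alpha_2(\theta-\mu_2)F(\mu_2)=\alpha_1(\mu_1-\theta)F(\mu_1).$$
It follows that $\alpha_2(\theta-\mu_2)\geqslant\alpha_1(\mu_1-\theta)$, which rearranges to the stated margin.

If $r\leqslant2K-4$, then $I_r(\nu)=0$ by Proposition 1. Now let $r\geqslant2K-3$, and suppose that $\nu_l\in\mathrm{Alt}(\nu)$ satisfy $\mathrm{KL}(p_\nu\|p_{\nu_l})\to0$. By Pinsker's inequality, their first $2K-3$ moments converge to those of $\nu$. Lemma 1 and the continuity of zeros give $\theta(\nu_l)\to\theta(\nu)<\mu_1$. But $\mu_1$ is inferior in $\nu_l$, so $\theta(\nu_l)>\mu_1$ for every $l$. This contradiction proves $I_r(\nu)>0$. $\square$

## Appendix C. Proof of Theorem 1

We adapt the change of measure of Lai and Robbins (1985), in the form given by Garivier et al. (2019).

**Lemma 3.** Let $\nu'\in\mathrm{Alt}(\nu)$. Suppose that the DM observes side information independent of the arms she later queries. Let $\kappa_n<\infty$ be the KL divergence of its law under $\nu$ relative to its law under $\nu'$. There is a constant $c=c(\nu,\nu')$ such that every consistent policy satisfies
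$$\kappa_n+cR_n(\nu)\geqslant(1-o(1))\log n.$$

*Proof.* Let $\mathbb P$ and $\mathbb P'$ be the joint laws of the side information, actions and rewards under $\nu$ and $\nu'$. Let $\mathbb Q$ be their law when the side information comes from $\nu$ but every queried arm has mean $\mu_1$. Let $M$ be the number of queried arms, and put $w=\nu'(\{\mu_1\})>0$.

*Upper bounding the divergence.* Under $\nu'$, an arm's reward sequence with $s$ successes in $m$ plays has likelihood
$$\int x^s(1-x)^{m-s}d\nu'\geqslant w\,\mu_1^s(1-\mu_1)^{m-s}.$$
The policy's action probabilities cancel in likelihood ratios. Multiplying over arms and taking expected logarithms gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')\leqslant\kappa_n+\log(1/w)\,\mathbb EM+\mathrm{KL}(\mathbb P\|\mathbb Q).$$
Conditioning on the types, convexity and the chain rule give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\leqslant\sum_{i\geqslant2}\mathbb EN_i(n)\,\mathrm{kl}(\mu_i,\mu_1).$$
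The type of a new arm is independent of the decision to query it, so $R_n(\nu)\geqslant\mathbb EM\sum_i\alpha_i\Delta_i$. Together these inequalities give $\mathrm{KL}(\mathbb P\|\mathbb P')\leqslant\kappa_n+cR_n(\nu)$.

*Lower bounding the divergence.* Let $\mu_1+\eta$ be the largest atom of $\nu'$. Let $E$ be the event that the average of the $n$ rewards is at most $\mu_1+\eta/2$. The Azuma–Hoeffding inequality gives $\mathbb P(E)\to1$.

Under $\nu'$, the event $E$ requires either a pseudo-regret of at least $n\eta/4$ or a cumulative noise of at most $-n\eta/4$. Hence
$$\mathbb P'(E)\leqslant\frac{4R_n(\nu')}{n\eta}+e^{-n\eta^2/8}\leqslant n^{-1+o(1)}.$$
The lemma now follows from the data-processing bound
$$\mathrm{KL}(\mathbb P\|\mathbb P')\geqslant\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.\tag{3}$$
$\square$

In case 1 of the theorem, take $\nu'$ from Proposition 1, so that $\kappa_n=0$. In case 2, we may assume $r\geqslant2K-3$. Then $I_r(\nu)>0$ and $N_n=\mathcal O(\log n)$. We can therefore choose $\nu'\in\mathrm{Alt}(\nu)$ such that $\kappa_n=N_n\mathrm{KL}(p_\nu\|p_{\nu'})$ satisfies $\limsup_n\kappa_n/\log n<1$. Lemma 3 completes both cases. $\square$

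## Appendix D. Proof of Theorem 2

We use the affine case of the van Kampen–Flores theorem (Matoušek, 2003, Theorem 5.1.1): given $2k+3$ points in $\mathbb R^{2k}$, not necessarily distinct, there are two disjoint index sets of size at most $k+1$ whose convex hulls intersect. This is trivial for $k=0$.

Apply it with $k=K-2$ to the images of $2K-1$ distinct points of $(0,1)$ under $(f_1,\dots,f_{2K-4})$. We obtain probability measures $\eta,\eta'$ with equal averages and disjoint supports $S,S'$, each of size at most $K-1$. Label them so that $\max S'>\max S$. Choose $x<\max S'$ above all the other points of $S\cup S'$.

We next build a finite set $T\subset(0,x]$, starting from $\{x\}$.

- If $|S|>|S'|$, add $|S|-|S'|$ points of $S$.
- If $|S'|>|S|$, add $|S'|-|S|$ points of $S'\setminus\{\max S'\}$. This is possible because $|S|\geqslant1$.

Both $S\cup T$ and $S'\cup T$ now have $\max(|S|,|S'|)+1\leqslant K$ points. Add fresh points below $x$ until both have exactly $K$.

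Let $u$ be uniform on $T$, and set $\nu=(\eta+u)/2$ and $\nu'=(\eta'+u)/2$. These instances have the same reported averages. The largest atom of $\nu$ is $x$, which is inferior in $\nu'$. Lemma 3 applies with $\kappa_n=0$. $\square$

## Appendix E. Proof of Theorem 3

### E.1 Two reservoirs with the same $2K-2$ moments

Let $\rho$ put mass $1/2$ at $y_1=1/2$ and divide the remaining mass among $K-2$ distinct points of $(1/4,1/3)$. Use the notation of Lemma 2 with $k=K-1$ and $z_\pm=1/2\pm d$. As $d\to0$,
$$\ell_1(z_\pm)\to1,\qquad \ell_j(z_\pm)=\mathcal O(d)\quad(j\geqslant2),\qquad P(z_+)^2/P(z_-)^2\to1.$$
We may therefore choose $d_K<1/6$ so that, for $d\leqslant d_K$, this last ratio is below $3/2$ and all the derivatives in (2) have absolute value below $3d$.

Fix such a $d$. All asymptotics below are as $\epsilon\downarrow0$. Put $\epsilon'=\varphi_{z_-}^{-1}(\varphi_{z_+}(\epsilon))$, using the local inverse at $0$. Then $0<\epsilon'\leqslant3\epsilon/2$ for small $\epsilon$. Define
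$$\nu^+=\rho^{z_+,\epsilon}+\epsilon\delta_{z_+},\qquad\nu^-=\rho^{z_-,\epsilon'}+\epsilon'\delta_{z_-}.$$
These instances agree in their moments up to order $2K-3$. They also give the same integral to $P^2$, which is monic of degree $2K-2$. Thus the DM receives the same moments under both.

Let $y_j^\pm$ be the perturbed atoms. For small $\epsilon$, they lie in $[1/4,3/4]$ and satisfy $|y_j^+-y_j^-|\leqslant8d\epsilon$. Since $\mathrm{kl}(x,y)\leqslant(x-y)^2/(y(1-y))$,
$$\mathrm{kl}(y_j^+,y_j^-)\leqslant342\,d^2\epsilon^2.\tag{4}$$
By (2), $y_1^+<1/2<y_1^-$, so both instances have gap at least $d$. The optimal fraction is $\epsilon$ under $\nu^+$ and at least $1/4$ under $\nu^-$.

### E.2 Lower bounding the regret under $\nu^+$

We may assume that $W_0=W(1/4,d)$ is finite, since otherwise $W(a,d)=\infty$ for all $a\leqslant1/4$. Set
$$n=\left\lfloor\frac{\log(1/\epsilon)}{3000\,d^2\epsilon^2}\right\rfloor,\qquad M=\lceil\epsilon^{-1/2}\rceil.$$
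Let $E$ be the event that more than $M$ arms are queried within this horizon. It is determined by the first $M$ arms and the policy's randomization.

Under $\nu^-$, the atoms below $1/3$ have total mass at least $1/4$ and gaps at least $1/6$. Each query therefore costs at least $1/24$ in expectation. By Markov's inequality, $\mathbb P_{\nu^-}(E)\leqslant24W_0\sqrt\epsilon$.

Let $w_j$ be the masses of $\rho^{z_-,\epsilon'}$, normalized to sum to one. Let $\mathbb Q^\pm$ be the law of play when the policy is given the common moments, but each new arm has mean $y_j^\pm$ with probability $w_j$. Conditioning on none of the first $M$ arms having mean $z_-$ gives
$$\mathbb Q^-(E)\leqslant(1-\epsilon')^{-M}\,\mathbb P_{\nu^-}(E)=\mathcal O(\sqrt\epsilon).$$
The labels $j$ have the same law under $\mathbb Q^+$ and $\mathbb Q^-$. Conditioning on them and using (4) gives
$$\mathrm{KL}(\mathbb Q^+\|\mathbb Q^-)\leqslant342\,nd^2\epsilon^2\leqslant\tfrac18\log(1/\epsilon).$$
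By (3), $\mathbb Q^+(E)\leqslant1/4+o(1)$.

Finally, $\nu^+$ and $\sum_jw_j\delta_{y_j^+}$ differ by $\mathcal O(\epsilon)$ in total variation. Their first $M$ arms can thus be coupled to agree with probability $1-o(1)$. If they agree and $E$ fails, every play under $\nu^+$ loses at least $d$. Therefore
$$W(\epsilon,d)\geqslant R_n(\nu^+)\geqslant\left(\tfrac34-o(1)\right)dn=\left(\tfrac1{4000}-o(1)\right)\frac{\log(1/\epsilon)}{\epsilon^2d}.\qquad\square$$

## Appendix F. Proof of Theorem 4

We use only that $\mu_2+\alpha_1\Delta\leqslant\theta\leqslant\mu_1$, and we bound the regret over an infinite horizon. Define
$$h=\mu_1-\theta,\qquad g_i=\theta-\mu_i\quad(i\geqslant2),\qquad\Lambda=\Delta/g_2,\qquad L=\log\frac2{\alpha_1\Delta}.$$
Then $g_i\geqslant\alpha_1\Delta$ and
$$\Delta_i/g_i=1+h/g_i\leqslant\Lambda\leqslant1/\alpha_1.\tag{5}$$
Write $\mathbb P_i$ and $\mathbb E_i$ for a trial on an arm of type $i$.

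### F.1 Strict trials

Let $\zeta$ be the length of a strict trial. Since $D_{\zeta\wedge m}\leqslant1$, optional stopping gives $\mathbb E_i\zeta\leqslant1/g_i$ for $i\geqslant2$. By (5), a strict trial has expected regret at most $\Lambda$.

We claim that
$$\mathbb P_1(\zeta=\infty)\geqslant h.\tag{6}$$
Assume $h>0$. The variable $V=\sup_{m\geqslant0}D_m$ is integrable, since $\mathbb E_1D_m^+\leqslant me^{-2mh^2}$. Put $Y=X_1-\theta$. Then $V=(V'-Y)^+$, where $V'$ has the law of $V$ and is independent of $Y$. Taking expectations in the identity $(V'-Y)^+=V'-Y+(Y-V')^+$ gives $h=\mathbb E_1(Y-V')^+$. The last integrand is at most one and vanishes unless $V=0$. Since $\{V=0\}=\{\zeta=\infty\}$, (6) follows.

If $2K-1$ moments are known, they determine $\nu$ (Teicher, 1963). Run strict trials alone with $\theta=(\mu_1+\mu_2)/2$. Each costs at most $\Lambda=2$ and lasts forever with probability at least $\alpha_1\Delta/2$. This proves the bound $4/(\alpha_1\Delta)$.

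### F.2 Lenient trials

The boundary $b(m)=3\sqrt{m\log(m+1)}$ is at least $\sqrt m+\sqrt{2m\log(m+1)}$. Whenever $\mathbb E_iD_m\leqslant\sqrt m$, Hoeffding's inequality therefore gives $\mathbb P_i(D_m>b(m))\leqslant(m+1)^{-4}$. This applies to all $m$ if $i=1$, and to $m\leqslant g_i^{-2}$ if $i\geqslant2$. Summing over $m$ yields
$$\mathbb P_1(\tau=\infty)\geqslant\tfrac12,\qquad\mathbb E_1\left[\lceil\sqrt\tau\,\rceil;\,\tau<\infty\right]\leqslant1,\qquad\mathbb P_i(\tau>g_i^{-2})\geqslant\tfrac12\quad(i\geqslant2).\tag{7}$$

For $i\geqslant2$, we have $b(m)\leqslant mg_i/2$ once $m$ exceeds an absolute multiple of $g_i^{-2}\log(2/g_i)$. For such $m$, Hoeffding's inequality gives $\mathbb P_i(\tau>m)\leqslant e^{-mg_i^2/2}$. Hence $\mathbb E_i\tau\leqslant C_0L/g_i^2$ for an absolute constant $C_0$. By (5), the expected regret of a lenient trial is at most
$$C_0L\Lambda\sum_{i\geqslant2}\alpha_i/g_i.\tag{8}$$

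### F.3 Combining the two kinds of trials

Each round, once started, has the same law and is independent of the past. Let $q$ be the probability that a round never ends. The expected number of rounds started is $1/q$, and $q\geqslant\alpha_1/2$ by (7).

**Case 1: $h\leqslant\Delta/2$.** Here $g_2\geqslant\Delta/2$ and $\Lambda\leqslant2$. By (8), the lenient trial of a round costs $\mathcal O(L/\Delta)$. By (7) and Jensen's inequality, a round schedules at most $1+\sqrt{C_0L}/g_2$ strict trials in expectation, each costing at most $2$. A round therefore costs $\mathcal O(L/\Delta)$, and the total regret is $\mathcal O(L/(\alpha_1\Delta))$.

**Case 2: $h>\Delta/2$.** By (6), each strict trial lasts forever with probability at least $s=\alpha_1\Delta/2$. At most $1/s$ strict trials are started in expectation, so their total regret is at most $\Lambda/s$.

Suppose that the lenient arm of a round has type $i\geqslant2$. By (7), with probability at least $1/2$ the round schedules at least $1/g_i$ strict trials. In that event, one of them lasts forever with probability at least $1-e^{-s/g_i}\geqslant s/(2g_i)$, where we used $s/g_i\leqslant1/2$. Consequently,
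$$q\geqslant\frac s4\sum_{i\geqslant2}\frac{\alpha_i}{g_i}.$$
Dividing (8) by $q$ bounds the total regret of the lenient trials by $4C_0L\Lambda/s$. Since $\Lambda/s\leqslant2/(\alpha_1^2\Delta)$ and $L\geqslant\log2$, the theorem follows. $\square$

## Appendix G. Proof of Theorem 5

### G.1 The logarithmic bound

The method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives
$$\mathbb P\big(\mathrm{KL}(\hat p\,\|\,p_\nu)>\epsilon\big)\leqslant(N+1)^{r+1}e^{-N\epsilon}.$$
Hence the event $G=\{\nu\in\mathcal C\}$ fails with probability at most $1/n$, and its failure contributes at most $1$ to the regret.

On $G$, all inferior means belong to $U$. If the $j$th arm is inferior, then for $m\geqslant j$ its trial lasts more than $m$ plays with probability at most $2\exp(-2m^{1/3})$. Given the pilot, and given that it starts, trial $j$ thus has expected regret at most $j+C_1$ for an absolute constant $C_1$.

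With $J=\lceil\sqrt{\log n}\,\rceil$, step 3 costs at most $J(J+C_1)=\mathcal O(\log n)$. Step 4 costs at most $C(\nu)\log n$. This proves the first claim.

### G.2 Separating $\mu_1$ from $U$

Write $I=I_r(\nu)$, and assume that $\liminf_nN_nI/\log n>1$. Then there is an $\eta>0$ such that $\epsilon_n\leqslant I-\eta$ for all large $n$.

We claim that, for some $d>0$, no probability vector $p$ and instance $\nu'\in\mathcal M_K$ satisfy all three of the following conditions:

- $\|p-p_\nu\|_\infty\leqslant d$;
- $\nu'$ has an inferior atom within distance $d$ of $\mu_1$;
- $\mathrm{KL}(p\,\|\,p_{\nu'})\leqslant I-\eta$.

Suppose otherwise, and take such pairs with $d\to0$. Along a subsequence, the rank $j\geqslant2$ of that inferior atom is fixed, and all masses and locations converge. The limit $\nu^*$ has nonnegative masses at locations $1\geqslant x_1\geqslant\dots\geqslant x_K\geqslant0$, with $x_j=\mu_1$. Lower semicontinuity gives $\mathrm{KL}(p_\nu\|p_{\nu^*})\leqslant I-\eta$.

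Since $p_\nu$ has full support, so does $p_{\nu^*}$, and $\mathrm{KL}(p_\nu\|\cdot)$ is continuous there. Because $0<\mu_1<1$, an arbitrarily small perturbation makes the masses positive and the locations strictly ordered in $(0,1)$, while keeping $x_j=\mu_1$. This produces a member of $\mathrm{Alt}(\nu)$ with divergence below $I$, contradicting the definition of $I$. The claim follows.

Let $H=\{\|\hat p-p_\nu\|_\infty\leqslant d\}$. For large $n$, the claim gives $\mathrm{dist}(\mu_1,U)\geqslant d$ on $H$. Since $N_n\geqslant\log n/I$ for large $n$, Hoeffding's inequality gives
$$\mathbb P(H^c)\leqslant2(r+1)e^{-2N_nd^2}=o(1/\log n).$$
By §G.1, the event $G\cap H^c$ contributes $o(1)$ to the regret.

### G.3 The regret on $G\cap H$

Choose $j_0$ such that $j_0^{-1/3}\leqslant d/2$ and $\sum_{m\geqslant j_0}2e^{-md^2/2}\leqslant1/2$. With probability at least $1/2$, an optimal arm satisfies $|\bar X_m-\mu_1|<d/2$ for all $m\geqslant j_0$. Such an arm is never discarded in a trial with index $j\geqslant j_0$.

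Trial $j$ therefore starts with probability at most $(1-\alpha_1/2)^{(j-j_0)^+}$. Given any pilot in $G\cap H$, the expected regret is at most
$$\sum_{j\geqslant1}(j+C_1)\left(1-\frac{\alpha_1}2\right)^{(j-j_0)^+}+\left(1-\frac{\alpha_1}2\right)^{(J-j_0)^+}C(\nu)\log n.$$
The series is finite and does not depend on $n$. The last term tends to zero because $J\geqslant\sqrt{\log n}$. Hence $\sup_nR_n(\nu)<\infty$. $\square$
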